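# THE OPTIMAL REGRET OF DISTRIBUTED VOTING FOR EVERY BALLOT SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents has a preference in $[0,1]$ for each of $K$ candidates and casts one of $M$ possible ballots. We ask how close the total preference of the winner can be brought to the maximum when the ballots, the agents' independently randomized strategies and the counting rule may all be designed freely. We determine the least worst-case regret, up to absolute constant factors, for all $N$, $K$ and $M$. When $M$ is superlinear and subexponential in $K$ and the electorate is large, it equals $(\frac12+o(1))\sqrt{NK\ln K/\ln(M/K)}$. Thus the first $\log_2K$ bits of a ballot are an overhead. We show that shared randomness removes this overhead if ballots are signed, but not if they are secret. The last result follows from a lower bound on the regret of every voting system in terms of its compilation complexity.

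**Mathematics Subject Classification.** 68W15, 91B12, 94A15.

## INTRODUCTION

We consider an election in which $N$ agents, who cannot talk to each other, choose one of $K$ candidates. Agent $i$ has an arbitrary preference $x_{i,j}\in[0,1]$ for candidate $j$. Each agent casts one of $M$ possible ballots, and a counting rule names the winner. The regret of such a system is the worst-case expected amount by which the winner's total preference falls short of the best candidate's. We seek the least regret $R(N,K,M)$ that can be guaranteed when the agents randomize independently.

The problem comes from Auer and Cesa-Bianchi [3], who took the counting rule to be plurality. Their linear voting scheme LVS$(1/K)$ uses $K+1$ ballots and has regret $O(\sqrt{NK\ln K})$. Their scheme LVS$(1)$ uses $2^K$ ballots and has regret $O(\sqrt{N\ln K})$. They proved a lower bound $\Omega(\sqrt{NK})$ for single-vote strategies, conjectured $\Omega(\sqrt{NK\ln K})$, and asked for lower bounds when several votes are allowed. Behind these questions lies a broader one: how good a decision can be made from a given number of bits per agent, by any method?

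In social choice, Caragiannis and Procaccia [6] studied randomized strategies for several fixed voting rules. Mandal *et al.* [14] optimized over both ballots and counting rules. In their model all agents answer one common query, preferences sum to one, and the loss is a ratio.

For our problem, the best general lower bound we know of comes from distributed statistics, namely from locating one biased coordinate of a product distribution (see Shamir [18], Ullman [19] and Acharya *et al.* [1]). When $\ln M$ is small compared with $K$, it yields regret of order $\sqrt{NK\ln K/\ln M}$, which for $M=K+1$ is again $\sqrt{NK}$. Those instances cannot give more, because the agents can divide the coordinates among themselves, and they give nothing when $M\ge2^K$. Gandikota *et al.* [10] found the number of bits needed to quantize one vector without bias and with a given norm, up to a constant factor and an additive logarithm of the dimension. A counting rule, however, need not estimate any vector, and that additive term is decisive here.

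In Theorem 3.1 we determine $R(N,K,M)$ up to absolute constants for all values of the parameters. For $N\ge K\ln K$ the answer is as follows.

| Number of ballots | Order of the optimal regret |
|---|---|
| $M<K$ | $N(1-M/K)+\sqrt{NK\ln K}$ |
| $K\le M\le2^K$ | $\sqrt{NK\ln K/\ln(eM/K)}$ |
| $M\ge 2^K$ | $M^{-1/(K-1)}\sqrt{N\ln K}$ |

So regret $o(N)$ is possible exactly when $M\ge K$. The two schemes of [3] are optimal among all voting systems with the same number of ballots, which contains the conjecture of [3] as a special case. With $K^2$ ballots the factor $\sqrt{\ln K}$ disappears. With as many ballots as there are rankings, the optimum is of order $\sqrt{N\ln K}/K$.

Theorem 3.2 gives the exact leading constant in the interior of the middle range. It is attained by *slate voting*: a list of $M$ sets of candidates is published, each agent draws one of them with suitable probabilities, and the candidate appearing most often wins.

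Theorem 3.3 settles the effect of shared randomness. If the counting rule knows who cast which ballot, then $\ln(eM/K)$ improves to $\ln M$. If it sees only the tally, nothing is gained. For secret ballots the theorem also covers agents who cast several separate votes, which answers the other question of [3].

Our main lower bounds use blocs of agents with identical preferences. The tally of a bloc carries much less information than its individual ballots. Theorem 3.5 turns this into a lower bound for every voting system in terms of its compilation complexity, the number of bits needed to summarize part of the electorate (Chevaleyre *et al.* [8]). When ballots are signed a bloc is no longer summarized by its tally. There we use a fictitious bloc of clones of one agent to construct a change in that agent's preferences which the ballot barely reveals.

## 1. NOTATION

Throughout, $N,K\ge2$ and $d=K-1$. Agent $i$ has a preference vector $\mathbf x_i\in[0,1]^K$. We write $G_j=\sum_ix_{i,j}$ and $G_{\rm best}=\max_jG_j$.

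A *voting system* $A$ consists of a finite set of ballots, a random seed $\omega$, a strategy for each agent, and a counting rule. A strategy maps the agent's preference vector and private coins to a ballot. Different agents may use different strategies. The counting rule maps $\omega$ and the ordered list of ballots to a candidate, whose total preference is denoted by $G_A$. The system has *shared randomness* if the strategies may also read $\omega$, and is *independent* otherwise. All maps are measurable. The regret is
$$\operatorname{Reg}(A)=\sup_{\mathbf x_1,\dots,\mathbf x_N}\bigl(G_{\rm best}-\mathbb E[G_A]\bigr).$$
It also bounds the expected loss on random preferences drawn independently of the system's randomness.

In an *$(m,M)$-urn system* a ballot consists of $m$ tokens, each of one of $M$ types. The counting rule sees only $\omega$ and the total number of tokens of each type. The case $m=1$ is the secret ballot. Plurality with at most $m$ votes per agent is an $(m,K+1)$-urn system, one type being blank.

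We consider the infimum of the regret over three classes:

- $R(N,K,M)$, over independent systems with at most $M$ ballots;
- $R_{\rm sh}(N,K,M)$, over systems with at most $M$ ballots and shared randomness;
- $R_{\rm urn}(N,K,M,m)$, over $(m,M)$-urn systems with shared randomness.

All three will be expressed through the function
$$\Phi(b)=e^{-b/d}\min\Bigl\{N,\sqrt{N(1+K/b)\ln K}\Bigr\},\qquad b>0 .$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such factors. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. Mutual information $I$, differential entropy $h$ and relative entropy $\mathrm{KL}$ use natural logarithms.

## 2. ANALYSIS OF THE VOTING SCHEMES

We use the maximal forms of the inequalities of Hoeffding and Bernstein (see [5], Chap. 2).

**Lemma 2.1.** *Let each of $X_1,\dots,X_K$ be a sum of $n$ independent centered random variables, each ranging in an interval of length $a$. Let $V\ge\max_j\operatorname{Var}[X_j]$. Then*
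$$\mathbb E\max_jX_j\le\min\Bigl\{a\sqrt{(n/2)\ln K},\ \sqrt{2V\ln K}+\tfrac a3\ln K\Bigr\}.$$

All our schemes compute scores $W_j$ and elect a candidate $J$ of highest score. Put $w_j=\mathbb E[W_j]$, and suppose that all the numbers $w_j-G_j$ lie within $\beta$ of a common value. For a best candidate $k$ we have $w_k-w_J\le(W_J-w_J)-(W_k-w_k)$. Hence
$$G_{\rm best}-\mathbb E[G_A]\le2\beta+\mathbb E\max_j(W_j-w_j).\tag{1}$$

The first schemes combine two standard devices, coordinate sampling and randomized rounding.

**Theorem 2.2.**

(a) *For $1\le m\le K\le M$ there is an independent $(m,M)$-urn system with regret at most $C\,\Phi(m\ln(eM/K))$.*

(b) *For $M\ge2$, $R_{\rm sh}(N,K,M)\le C\,\Phi(\ln M)$.*

(c) *For $M<K$, $R(N,K,M)\le2N(1-M/K)+C\,\Phi(1)$.*

*Proof.* (a) Let $b=m\ln(eM/K)$ and $y_{i,j}=(1+x_{i,j}-x_{i,K})/2\in[0,1]$ for $j\le d$. We construct unbiased estimates $\hat y_j$ of $\sum_iy_{i,j}$ and use the scores $W_j=2\hat y_j-N$ and $W_K=0$. Then $w_j=G_j-G_K$, so (1) holds with $\beta=0$.

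Suppose first that $b<3K$. Let $s=\min\{d,1+\lfloor\log_2(M/K)\rfloor\}$, and split $\{1,\dots,d\}$ into $B=\lceil d/s\rceil$ parts of size at most $s$. For each token independently, agent $i$ picks a part uniformly at random and draws a bit of mean $y_{i,j}$ for each $j$ in it. The token shows the part and the bits, and all tokens showing only zeros count as one type. There are at most $1+B(2^s-1)$ types. This number equals $K$ if $s=1$, and is at most $(K/2)(2M/K)=M$ otherwise.

Let $\hat y_j$ be $B/m$ times the number of tokens showing a one for $j$. Apply Lemma 2.1 with $a=2B/m$ and $V=4NB/m$. Since the regret never exceeds $N$, it is at most $C\min\{N,\sqrt{N(B/m)\ln K}\}$. This suffices, because $B/m\le4(1+K/b)$ and $e^{-b/d}\ge e^{-6}$.

Now suppose that $b\ge3K$. Let $s=\lfloor\log_2(M/m)\rfloor$ and $\ell=\lfloor ms/d\rfloor$. Since $m\le K$, we have $ms\ln2\ge b-2K\ge K$, so $\ell\ge1$. Agent $i$ rounds each $y_{i,j}$ without bias to an adjacent multiple of
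$$\frac1{2^\ell-1}\le4\cdot2^{-ms/d}\le Ce^{-b/d}.$$
The agent writes the $d$ numerators in binary and cuts the $d\ell$ bits into $m$ pieces of at most $s$ bits. Each token shows one piece and its position, which requires at most $m2^s\le M$ types. The tally gives the number of ones in each bit position, and hence the sum $\hat y_j$ of the rounded values. By (1), Lemma 2.1 and the bound on each rounding error, the regret is at most $Ce^{-b/d}\min\{N,\sqrt{N\ln K}\}$.

(b) If $\ln M\ge3K$, use (a) with $m=1$. Otherwise use the first scheme with $m=1$ and $s=\min\{d,\lfloor\log_2M\rfloor\}$, letting $\omega$ choose the parts. The ballot then needs to show only the bits.

(c) Let each agent ignore $K-M$ candidates, assigned cyclically, so that no candidate is ignored by more than $\beta=\lceil N(1-M/K)\rceil$ agents. Let $\bar x_i$ be the average preference of agent $i$ for the other $M$ candidates. The agent votes for one of these, choosing $j$ with probability $(1+x_{i,j}-\bar x_i)/M$. The vote adds $M-1$ to the score of the chosen candidate, $0$ to the ignored ones and $-1$ to the rest. A candidate who is not ignored receives $x_{i,j}-\bar x_i$ in expectation, so (1) holds with this $\beta$. Lemma 2.1 with $a=K$ and $V=2NK$ completes the proof as before. $\square$

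To obtain the best constant we need the $\varepsilon$-net theorem for halfspaces [4].

**Lemma 2.3.** *For $0<p\le1/2$ there is a set of at most $C(K/p)\ln(1/p)$ points of $\{-1,1\}^K$ that meets every closed halfspace containing at least $p2^K$ points of $\{-1,1\}^K$.*

Slate voting is a convex-hull quantizer in the sense of [10]. Cubes inside random $\pm1$ polytopes were studied in [11], and $\varepsilon$-nets were used to build polytopes in [15].

**Theorem 2.4.** *Let $u=\ln(M/K)$. If $u\to\infty$ and $u=o(K)$, then slate voting with suitable slates has regret at most $(\frac12+o(1))\sqrt{NK\ln K/u}$.*

*Proof.* Fix $\alpha\in(0,1)$ and let $\eta^2=2(1-\alpha)u/K$. We may assume $\eta\le1/2$. Let $\theta\in\{-\eta,\eta\}^K$ and $v\in\mathbb R^K\setminus\{0\}$. Draw $\zeta\in\{-1,1\}^K$ with independent coordinates and mean $\theta$, and put $X=\langle v,\zeta-\theta\rangle$.

Each coordinate has kurtosis $(1+3\eta^2)/(1-\eta^2)\le3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. Since $\mathbb EX_+=\mathbb E|X|/2$, the Cauchy–Schwarz inequality gives $\mathbb P\{X\ge0\}\ge1/12$.

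The logarithm of the density of $\zeta$ with respect to the uniform distribution is $\sum_j\ln(1+\theta_j\zeta_j)$. Its mean is at most $K(\eta^2/2+\eta^4)$, and its variance is $K(1-\eta^2)\operatorname{artanh}^2\eta\le K\eta^2$. By Chebyshev's inequality, it exceeds
$$t=K(\eta^2/2+\eta^4)+5\eta\sqrt K=(1-\alpha+o(1))u$$
with probability at most $1/25$. Therefore the halfspace $\{z:\langle v,z-\theta\rangle\ge0\}$ has uniform measure at least $p=e^{-t}/24$.

Take the set given by Lemma 2.3 for this $p$. It has at most $Ke^{(1-\alpha+o(1))u}$ points, which is eventually at most $M$. It meets all the halfspaces above, so its convex hull contains every $\theta$, and hence the cube $[-\eta,\eta]^K$. Regard each point as the slate of candidates at which it equals $1$.

Agent $i$ draws a point $\zeta_i$ of this set with $\mathbb E\zeta_{i,j}=\eta(2x_{i,j}-1)$ for all $j$. The scores $W_j=\sum_i\zeta_{i,j}/(2\eta)$ have means $G_j-N/2$. By (1) and Lemma 2.1 the regret is at most
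$$\frac1\eta\sqrt{\frac N2\ln K}=\frac12\sqrt{\frac{NK\ln K}{(1-\alpha)u}} .$$
Since $\alpha$ is arbitrary, the theorem follows. $\square$

## 3. OPTIMALITY AMONG ALL VOTING SYSTEMS

In this section we show that the schemes above cannot be improved. The main results are the following.

**Theorem 3.1.** *For all $N,K\ge2$ and $M\ge1$,*
$$R(N,K,M)\asymp N(1-M/K)_++\Phi\bigl(1+(\ln(M/K))_+\bigr).$$

**Theorem 3.2.** *Let $u=\ln(M/K)$. If $u\to\infty$, $u=o(K)$ and $Nu/(K\ln K)\to\infty$, then*
$$R(N,K,M)=\Bigl(\frac12+o(1)\Bigr)\sqrt{\frac{NK\ln K}{\ln(M/K)}} .$$

The last hypothesis says only that the right-hand side is $o(N)$.

**Theorem 3.3.** *For all $N,K\ge2$,*
$$R_{\rm sh}(N,K,M)\asymp\Phi(\ln M)\qquad(M\ge2),$$
$$R_{\rm urn}(N,K,M,m)\asymp\Phi\bigl(m\ln(eM/K)\bigr)\qquad(1\le m\le K\le M).$$
*The second bound is attained without shared randomness.*

When $\ln M$ is small compared with $K$ and $N$ is large, the formula for $R_{\rm sh}$ is essentially the known bound described in the introduction.

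We prove three lower bounds in Sections 3.1–3.3 and combine them in Section 3.4. We use the entropy power inequality and Fano's inequality [9], and the identity of Guo, Shamai and Verdú [12], in the following forms.

**Lemma 3.4.**

(a) *If $U_1,\dots,U_q$ are independent bounded random vectors in $\mathbb R^d$ with bounded densities, then $h(\sum_iU_i)\ge\frac d2\ln q+\frac1q\sum_ih(U_i)$.*

(b) *If a randomized test identifies which of $P_1,\dots,P_k$ generated an observation with average error at most $\gamma$, then $\frac1k\sum_j\mathrm{KL}(P_j\|P)\ge(1-\gamma)\ln k-\ln2$ for every $P$.*

(c) *If $Z$ is a bounded random vector in $\mathbb R^d$, $g$ is an independent standard Gaussian vector and $\tau>0$, then*
$$I(Z;Z-\tau g)=\int_\tau^\infty\sum_{j=1}^d\mathbb E\operatorname{Var}[g_j\mid Z-tg]\,\frac{dt}t .$$

We also need to count tallies. The number of tallies of $n$ tokens of $M$ types is the coefficient of $z^n$ in $(1-z)^{-M}$, so it is at most $z^{-n}(1-z)^{-M}$ for $0<z<1$. Taking $z=\kappa K/M$ gives
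$$\ln\binom{M+n-1}n\le n\ln\frac M{\kappa K}+2\kappa K\qquad(M\ge K,\ 0<\kappa\le1/2).\tag{2}$$

### 3.1. A LOWER BOUND IN TERMS OF COMPILATION COMPLEXITY

Fix $\omega$ and a set of agents. Two lists of ballots for these agents are *equivalent* if they produce the same winner whatever the other agents cast. Let $S(\lambda)$ be the largest number of equivalence classes, over all $\omega$ and all sets of $\lambda$ agents. Its logarithm is the compilation complexity of [8], for an electorate of known size.

**Theorem 3.5.** *For every voting system $A$, with or without shared randomness, and every integer $1\le\lambda\le N/2$,*
$$\operatorname{Reg}(A)\ge c\,S(\lambda)^{-1/(K-1)}\min\bigl\{N,\sqrt{N\lambda\ln K}\bigr\}.$$

We first outline the proof. Half of the agents are arranged in blocs with random preferences. As in the converse for the Gaussian CEO problem [16], the entropy power inequality shows that their total remains uncertain after they have voted. The other half cancel this total and replace it by Gaussian noise of scale $t$. A system with small regret must find a nearly largest coordinate of the noise. We show that it then determines almost all of the noise. Integrating over $t$ shows that the total cannot have been very uncertain.

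Let $n_0=\lfloor N/2\rfloor$ and $Z=\mathbf x_1+\dots+\mathbf x_{n_0}$. The first lemma describes the role of the other agents.

**Lemma 3.6.** *Let $v\in(\mathbb R\cup\{-\infty\})^K$ have a finite entry. From $v$, $\omega$, the first $n_0$ ballots and fresh coins, one can generate a candidate $J=J(v)$ with $v_J$ finite and*
$$\mathbb E\Bigl[\max_j(Z_j+v_j)-(Z_J+v_J)\Bigr]\le\operatorname{Reg}(A).$$
*Replacing the ballots of a subset of the first $n_0$ agents by an equivalent list does not change $J$.*

*Proof.* Shift $v$ so that its largest entry is $v_{j_0}=0$. Simulate the last $N-n_0$ agents, giving each the preferences $(n_0+v_j)_+/(N-n_0)\in[0,1]$. Then $G_j=Z_j+v_j+n_0$ when $v_j\ge-n_0$. For every other $j$ we have $Z_j+v_j+n_0<G_j\le n_0\le G_{j_0}$. Output the winner if it is of the first kind, and $j_0$ otherwise. The loss in the statement is then at most $G_{\rm best}-G_A$. $\square$

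By averaging, the lemma also holds when $(\mathbf x_1,\dots,\mathbf x_{n_0},v)$ is random and independent of the system's randomness.

Let $R>0$ be any upper bound on $\operatorname{Reg}(A)$, and put
$$n=\lfloor n_0/\lambda\rfloor,\qquad L=\max\{1,\min\{n,\lfloor\ln d\rfloor\}\},\qquad q=\lfloor n/L\rfloor .$$
Among the first $n_0$ agents form $L$ disjoint groups, each consisting of $q$ blocs of $\lambda$ agents. Each bloc independently draws $U$ uniformly from $[0,1]^d$, and all its members receive the preference vector $(U,0)$. The rest of the first $n_0$ agents receive the zero vector.

Let $Z^l\in\mathbb R^d$ be the total preference of group $l$ for the first $d$ candidates, and let $Y^l$ list the equivalence classes of the ballots of its blocs. Then $J(v)$ can be generated from $v,\omega,Y^1,\dots,Y^L$ and fresh coins. Let $g^1,\dots,g^L$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of everything else. Given $\omega$, the triples $(Z^l,Y^l,g^l)$ are independent. For $t>0$ define
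$$O^l=(Y^l,\ Z^l-tg^l),\qquad\nu(t)=\frac1{Ld}\sum_{l=1}^L\sum_{j=1}^d\mathbb E\operatorname{Var}[g^l_j\mid\omega,O^l]\in[0,1].$$
We bound $\nu(t)$ twice. The first bound uses contests between two candidates.

**Lemma 3.7.** *For all $t>0$, $\nu(t)\le16\sqrt{R/t}$.*

*Proof.* Fix $l$ and $j$, and write $g=g^l_j$. Let $\mathcal F$ be generated by $\omega$, $O^l$ and the pairs $(Z^{l'},Y^{l'})$ with $l'\ne l$. The law of $g$ given $\mathcal F$ equals its law given $(\omega,O^l)$. Let $g'$ be a conditionally independent copy of $g$ given $\mathcal F$.

For $s\in\mathbb R$ take $v_j=tg-Z_j-ts$, $v_K=0$ and all other entries $-\infty$. This vector is $\mathcal F$-measurable. Since $Z_K=0$, Lemma 3.6 gives
$$\mathbb E\bigl[(g-s)_+\mathbf 1\{J=K\}+(s-g)_+\mathbf 1\{J=j\}\bigr]\le R/t .$$
The pair $(g',J)$ has the same law as $(g,J)$, so the same bound holds for $g'$. Adding the two bounds, we get
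$$\mathbb E\bigl[\min\{|g-s|,|g'-s|\}\,\mathbf 1\{s\text{ lies between }g\text{ and }g'\}\bigr]\le2R/t .$$
Let $a>0$ and let $E$ be the event that $|g|,|g'|\le a$. On $E$, the expression in brackets integrates over $s\in[-a,a]$ to $(g-g')^2/4$. Hence $\mathbb E[(g-g')^2\mathbf 1_E]\le16aR/t$. Outside $E$ we have $(g-g')^2\le4(|g|^3+|g'|^3)/a$, and $\mathbb E|g|^3\le2$. Thus
$$\mathbb E\operatorname{Var}[g\mid\mathcal F]=\tfrac12\mathbb E(g-g')^2\le8aR/t+8/a .$$
Choose $a=\sqrt{t/R}$. $\square$

The second bound uses contests among about $e^L$ candidates and reaches scales $L$ times smaller. It is the source of the factor $\sqrt{\ln K}$.

**Lemma 3.8.** *If $L\ge2$, then $\nu(t)\le C\rho^{1/4}$, where $\rho=R/(Lt)+L^{-1/2}$.*

*Proof.* We may assume $\rho\le1$. Let $\gamma=\sqrt\rho$, $a=\sqrt2+\gamma$ and $k=\lceil e^L\rceil\le d$. Fix a set $\mathcal K\subseteq\{1,\dots,d\}$ of size $k$, and put $\Gamma_j=\sum_lg^l_j$. Take $v_j=t\Gamma_j-Z_j$ for $j\in\mathcal K$ and $v_j=-\infty$ otherwise. Then $J=J(v)$ is generated from $O=(\omega,O^1,\dots,O^L)$ and fresh coins.

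For $j\in\mathcal K$, let $\mathbb P_j$ be the law obtained by changing the mean of each of $g^1_j,\dots,g^L_j$ to $a$. Lemma 3.6 gives $\mathbb E_j[\Gamma_j-\Gamma_J]\le R/t$. Moreover,
$$\Gamma_j-\Gamma_J\ge\gamma L\,\mathbf 1\{J\ne j\}-(aL-\Gamma_j)_+-\sum_{i\in\mathcal K\setminus\{j\}}(\Gamma_i-\sqrt2L)_+ .$$
A standard Gaussian $g$ satisfies $\mathbb E(g-z)_+\le e^{-z^2/2}/\sqrt{2\pi}$ for $z\ge0$, and $k-1\le e^L$. So each of the two subtracted terms has $\mathbb P_j$-expectation at most $\sqrt{L/(2\pi)}$. It follows that
$$\mathbb P_j\{J\ne j\}\le\frac{R/t+\sqrt L}{\gamma L}=\gamma .\tag{3}$$

Let $f(z)=e^{az-a^2/2}$, and define, under the original law,
$$\bar f_{l,j}=\mathbb E[f(g^l_j)\mid\omega,O^l],\qquad\Delta_{l,j}=\frac{a^2}2-\mathbb E[\bar f_{l,j}\ln\bar f_{l,j}].$$
The groups are independent given $\omega$. Hence the law of $O$ under $\mathbb P_j$ has density $\prod_l\bar f_{l,j}$ with respect to its original law, and the relative entropy between the two is $\sum_l(a^2/2-\Delta_{l,j})$. By (3) and Lemma 3.4(b),
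$$\frac1{Lk}\sum_{l}\sum_{j\in\mathcal K}\Delta_{l,j}\le\frac{a^2}2-(1-\gamma)+\frac1L\le4\gamma .$$
Averaging over $\mathcal K$ shows that the mean of $\Delta_{l,j}$ over all $l\le L$ and $j\le d$ is at most $4\gamma$.

It remains to relate $\Delta_{l,j}$ to a conditional variance. Drop the indices, and let $g'$ be a conditionally independent copy of $g=g^l_j$ given $(\omega,O^l)$. Relative entropy dominates the squared Hellinger distance, so
$$\Delta=\mathbb E\Bigl[f(g)\ln\frac{f(g)}{\bar f}\Bigr]\ge\mathbb E\Bigl(\sqrt{f(g)}-\sqrt{\bar f}\Bigr)^2\ge\frac12\,\mathbb E\Bigl(\sqrt{f(g)}-\sqrt{f(g')}\Bigr)^2 .$$
The last step holds because the conditional mean minimizes the squared error. Since $1\le a\le5/2$, the derivative of $\sqrt f$ at $z$ is at least $ce^{-2|z|}$. Consequently
$$(g-g')^2\le C\,|g-g'|\,e^{2(|g|+|g'|)}\,\Bigl|\sqrt{f(g)}-\sqrt{f(g')}\Bigr| .$$
Both $g$ and $g'$ are standard Gaussian, so the Cauchy–Schwarz inequality gives $\mathbb E(g-g')^2\le C\sqrt\Delta$. Averaging over $l$ and $j$ yields $\nu(t)\le C\sqrt\gamma$. $\square$

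*Proof of Theorem 3.5.* Let $\tau=R/L$. Use Lemma 3.8 on $[\tau,R]$, an interval of length zero if $L=1$, and Lemma 3.7 on $[R,\infty)$. This gives
$$\int_\tau^\infty\nu(t)\,\frac{dt}t\le C\bigl(4+L^{-1/8}\ln L\bigr)+32\le C .\tag{4}$$

The vector $U$ of a bloc has differential entropy $0$, and the class of the bloc takes at most $S(\lambda)$ values. So the entropy of $U$ conditional on $\omega$ and the class is at least $-\ln S(\lambda)$. Given $(\omega,Y^l)$ the vectors of the $q$ blocs in group $l$ are independent, and the law of each depends only on $\omega$ and its own class. Lemma 3.4(a), applied conditionally, gives
$$h(Z^l\mid\omega,Y^l)\ge d\ln\sigma,\qquad\text{where }\sigma=\lambda\sqrt q\,S(\lambda)^{-1/d}.$$
Adding independent noise does not decrease entropy, so
$$I(Z^l;Z^l-\tau g^l\mid\omega,Y^l)=h(Z^l-\tau g^l\mid\omega,Y^l)-h(\tau g^l)\ge d\ln\frac\sigma{\tau\sqrt{2\pi e}} .$$
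By Lemma 3.4(c), the average over $l$ of the left-hand side is $d$ times the integral in (4). Therefore $\sigma\le C\tau$, that is, $R\ge cL\sigma$. The theorem follows from $q\ge n/(2L)$, $L\ge c\min\{n,\ln K\}$ and $n\ge N/(6\lambda)$. $\square$

### 3.2. A LOWER BOUND FOR INDEPENDENT SYSTEMS

When ballots are signed, $S(\lambda)$ may be as large as $M^\lambda$, and Theorem 3.5 gives only $\Phi(\ln M)$. We now exploit independent randomization by fitting the preference distribution of each agent to that agent's strategy.

The construction joins two classical ideas. One is Maurey's empirical method [17], which is related to the term $\ln(M/K)$ in volume bounds for polytopes [7]. The other is the duality between linear estimators and least favorable perturbations [13].

**Lemma 3.9.** *Let $\xi$ be uniform on $\{-1,1\}^K$, and let $Y$ be a ballot with $M$ possible values generated from $\xi$. For every integer $\lambda\ge1$ there are functions $\psi_1,\dots,\psi_K$ of $\xi$, with $\mathbb E\psi_j=0$ and $|\psi_j|\le3$, such that*
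$$\sum_{j=1}^K\Bigl(\mathbb E(\psi_j-\xi_j)^2+\lambda\,\mathbb E\bigl[\mathbb E[\psi_j\mid Y]^2\bigr]\Bigr)\le2\ln\binom{M+\lambda-1}\lambda .$$

*Proof.* Let $T$ be the tally of $\lambda$ copies of $Y$ that are independent given $\xi$. Put $\mu_j=\mathbb E[\mathbb E[\xi_j\mid T]^2]\le1$. Pinsker's inequality and the independence of the $\xi_j$ give
$$\sum_j\mu_j\le2\sum_jI(\xi_j;T)\le2I(\xi;T)\le2\ln\binom{M+\lambda-1}\lambda .$$
It therefore suffices to make the $j$-th summand in the statement at most $\mu_j$.

Let $H(z)=\max_{|p|\le2}(2pz-p^2)$ be Huber's function. It is even and convex, and it equals $z^2$ on $[-2,2]$. Its derivative is $2$-Lipschitz, and the maximum is attained at $p=H'(z)/2$. For a real function $a$ on the ballots of positive probability, put $f=\mathbb E[a(Y)\mid\xi]$ and
$$F(a)=\mathbb EH(\xi_j-f)+\frac1\lambda\mathbb E[a(Y)^2].$$

Let $\bar a$ be the average of $a$ over the $\lambda$ copies, which is a function of $T$. Given $\xi$, it has mean $f$ and variance at most $\mathbb E[a(Y)^2\mid\xi]/\lambda$. Since $H(z+w)\le H(z)+H'(z)w+w^2$, we have $F(a)\ge\mathbb EH(\xi_j-\bar a)$. Clipping $\bar a$ to $[-1,1]$ does not increase this expectation, and turns it into the mean squared error of an estimator of $\xi_j$ based on $T$. Hence $F(a)\ge1-\mu_j$ for every $a$.

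The function $F$ is differentiable and coercive. Let $a$ minimize it, and put $\psi=H'(\xi_j-f)/2$, so that $|\psi|\le2$. The gradient of $F$ vanishes at $a$, which means that $\mathbb E[\psi\mid Y]=a(Y)/\lambda$. In particular $\mathbb E[\psi f]=\mathbb E[\psi\,a(Y)]=\mathbb E[a(Y)^2]/\lambda$. Thus
$$F(a)=\mathbb E[2\psi(\xi_j-f)-\psi^2]+\frac1\lambda\mathbb E[a(Y)^2]=1-\mathbb E(\psi-\xi_j)^2-\lambda\,\mathbb E\bigl[\mathbb E[\psi\mid Y]^2\bigr].$$
The two subtracted terms therefore sum to at most $\mu_j\le1$, which also gives $|\mathbb E\psi|\le1$. Replacing $\psi$ by $\psi_j=\psi-\mathbb E\psi$ increases neither term. $\square$

**Theorem 3.10.** *Let $A$ be an independent system with at most $M$ ballots. Let $\lambda\ge1$ be an integer, $0<\alpha<1$, $0<\varepsilon\le1/6$, and*
$$\frac2{(1-\alpha)K}\ln\binom{M+\lambda-1}\lambda\le\delta\le\frac12 .$$
*Then*
$$\operatorname{Reg}(A)\ge\frac{\varepsilon N}2\bigl(1-\sqrt{2\delta}\bigr)(1-p)-\sqrt{\frac N2\ln K},$$
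*where $p>0$ is defined by*
$$p^{(1+\alpha)/\alpha}=\frac1{\alpha K}\exp\Bigl(\frac{(1+\alpha)\varepsilon^2N\delta}{2(1-3\varepsilon)\lambda}\Bigr).\tag{5}$$

*Proof.* Under $\mathbb P_0$, let $x_{i,j}=(1+\xi_{i,j})/2$ with independent uniform signs $\xi_{i,j}$. Let $Y_i$ be the ballot of agent $i$ and $J$ the winner. Apply Lemma 3.9 to each agent, obtaining functions $\psi_{i,j}$, and let $\delta_{i,j}$ be the corresponding summands. By Markov's inequality, at least $\alpha K$ candidates $j$ satisfy $\sum_i\delta_{i,j}\le N\delta$. Among them fix one with $\mathbb P_0\{J=j\}\le1/(\alpha K)$.

Under $\mathbb P_1$ the agents remain independent, but the preference vector of agent $i$ has density $1+\varepsilon\psi_{i,j}$ with respect to $\mathbb P_0$. The likelihood ratio of the ballots and the seed is $\Lambda=\prod_i(1+z_i)$, where $z_i=\varepsilon\,\mathbb E_0[\psi_{i,j}\mid Y_i]$. Under $\mathbb P_0$ the $z_i$ are independent and centered, with $|z_i|\le3\varepsilon$ and $\mathbb E_0z_i^2\le\varepsilon^2\delta_{i,j}/\lambda$. Taylor's formula gives
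$$(1+z_i)^{1+\alpha}\le1+(1+\alpha)z_i+\frac{\alpha(1+\alpha)}{2(1-3\varepsilon)}z_i^2 .$$
Taking expectations, multiplying over $i$ and applying Hölder's inequality, we find
$$\mathbb P_1\{J=j\}\le\mathbb P_0\{J=j\}^{\alpha/(1+\alpha)}\bigl(\mathbb E_0\Lambda^{1+\alpha}\bigr)^{1/(1+\alpha)}\le p .$$

On the other hand, for every $k\ne j$,
$$\mathbb E_1[x_{i,j}-x_{i,k}]=\frac\varepsilon2\Bigl(1+\mathbb E_0[(\psi_{i,j}-\xi_{i,j})(\xi_{i,j}-\xi_{i,k})]\Bigr)\ge\frac\varepsilon2\Bigl(1-\sqrt{2\delta_{i,j}}\Bigr).$$
Summing over $i$ gives $\mathbb E_1G_j-\mathbb E_1G_k\ge\frac{\varepsilon N}2(1-\sqrt{2\delta})$. Hence
$$\operatorname{Reg}(A)\ge\mathbb E_1[G_j-G_J]\ge\frac{\varepsilon N}2\bigl(1-\sqrt{2\delta}\bigr)\mathbb P_1\{J\ne j\}-\mathbb E_1\max_k(G_k-\mathbb E_1G_k),$$
and Lemma 2.1 bounds the last term. $\square$

### 3.3. A LOWER BOUND FOR FEWER THAN $K$ BALLOTS

When $M<K$, some changes in an agent's preference distribution do not affect the ballot at all. Acharya and Sun [2] used this observation for frequency estimation. We need a version that counts the invisible directions.

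**Theorem 3.11.** *Every independent system $A$ with at most $M<K$ ballots satisfies $\operatorname{Reg}(A)\ge\frac N{12}(1-M/K)-\sqrt N$.*

*Proof.* Again write a preference vector as $(1+\xi)/2$, and work in $L^2$ of the uniform distribution on $\{-1,1\}^K$. For $i\le n_0$, let $E_i$ be the space of functions $\sum_ja_j\xi_j$ with $\sum_ja_j=0$ that are orthogonal to $\mathbb P\{Y_i=y\mid\xi\}$ for every ballot $y$. These probabilities sum to $1$, so they impose at most $M-1$ constraints. Thus $\dim E_i\ge K-M$.

Let $\Pi_i$ be the orthogonal projection onto $E_i$. If $\sum_ja_j=0$ and $\sum_ja_j^2=1$, then $\sum_{j<k}(a_j-a_k)^2=K$. Summing over an orthonormal basis of $E_i$ gives
$$\sum_{j<k}\|\Pi_i(\xi_j-\xi_k)\|^2\ge K(K-M).$$
So there is a pair $j,k$ for which the functions $\varphi_i=\Pi_i(\xi_j-\xi_k)$ satisfy
$$\Delta:=\frac12\sum_{i\le n_0}\|\varphi_i\|^2\ge n_0(1-M/K).$$

Let $\mathbb P_\pm$ give the first $n_0$ agents independent preferences with densities $(\varphi_i)_\pm+1-\frac12\mathbb E|\varphi_i|$. These are densities because $\mathbb E\varphi_i=0$ and $\mathbb E|\varphi_i|\le\sqrt2$. Their difference is $\varphi_i$. Hence the ballots have the same law under $\mathbb P_+$ and $\mathbb P_-$, while the means of $Z_j-Z_k$ differ by $\Delta$.

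Choose a constant $v_j$ such that $D=Z_j+v_j-Z_k$ has $\mathbb E_\pm D=\pm\Delta/2$. Let $v_k=0$, and let all other entries of $v$ be $-\infty$. Under either law $D$ has variance at most $n_0$, so Lemma 3.6 gives
$$\operatorname{Reg}(A)\ge\mathbb E_+[D\,\mathbf 1\{J=k\}]\ge\tfrac\Delta2\,\mathbb P_+\{J=k\}-\sqrt{n_0},$$
$$\operatorname{Reg}(A)\ge\mathbb E_-[-D\,\mathbf 1\{J=j\}]\ge\tfrac\Delta2\,\mathbb P_-\{J=j\}-\sqrt{n_0}.$$
The two probabilities sum to $1$, and $n_0\ge N/3$. Averaging the two inequalities proves the theorem. $\square$

### 3.4. PROOFS OF THE MAIN THEOREMS

The upper bounds were proved in Theorems 2.2 and 2.4, so only the lower bounds remain.

*Proof of Theorem 3.1.* Let $M\ge K$ and $b=\ln(eM/K)$. Since $S(1)\le M\le Ke^b$ and $K^{1/d}\le2$, Theorem 3.5 with $\lambda=1$ gives
$$R(N,K,M)\ge c\,e^{-b/d}\min\{N,\sqrt{N\ln K}\}.$$
Let $C_0$ be a large absolute constant. If $K/b\le C_0$ or $N\le C_0\ln K$, this bound is already at least $c\,\Phi(b)$.

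Otherwise apply Theorem 3.10 with
$$\alpha=\frac12,\qquad\lambda=\Bigl\lfloor\frac K{1000\,b}\Bigr\rfloor,\qquad\delta=\frac1{16},\qquad\varepsilon=\min\Bigl\{\frac16,\sqrt{\frac{\lambda\ln K}N}\Bigr\}.$$
This $\delta$ is admissible, because (2) with $\kappa=1/256$ bounds the logarithm of the binomial coefficient by $6\lambda b+K/128\le K/64$. By (5), $p^3\le2K^{-29/32}\le1/8$, since $K>C_0$. The regret is therefore at least $\varepsilon N/8-\sqrt{(N/2)\ln K}$. If $C_0$ is large enough, then
$$\varepsilon N=\min\{N/6,\sqrt{N\lambda\ln K}\}\ge16\sqrt{N\ln K}.$$
So the regret is at least $\varepsilon N/16\ge c\,\Phi(b)$.

Finally let $M<K$. Then $R(N,K,M)\ge R(N,K,K)\ge c\,\Phi(1)\ge c\sqrt N$. Together with Theorem 3.11, this gives $N(1-M/K)\le C\,R(N,K,M)$. $\square$

*Proof of Theorem 3.2.* Fix $\alpha\in(0,1/3)$, and take
$$\lambda=\lceil K/u^{3/2}\rceil,\qquad\varepsilon^2=(1-3\alpha)\frac{K\ln K}{Nu}\to0 .$$
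We have $K/\sqrt u\le\lambda u\le K/\sqrt u+u=o(K)$. By (2) with $\kappa=1/u$,
$$\ln\binom{M+\lambda-1}\lambda\le\lambda(u+\ln u)+\frac{2K}u=(1+o(1))\lambda u .$$
So Theorem 3.10 applies with $\delta=(2+o(1))\lambda u/((1-\alpha)K)\to0$. The argument of the exponential in (5) is
$$\Bigl(\frac{(1+\alpha)(1-3\alpha)}{1-\alpha}+o(1)\Bigr)\ln K\le(1-\alpha+o(1))\ln K,$$
and hence $p\to0$. Since $u=o(K)$, we also have $\sqrt{N\ln K}=o(\varepsilon N)$. Therefore
$$R(N,K,M)\ge(1-o(1))\frac{\varepsilon N}2=\Bigl(\frac{\sqrt{1-3\alpha}}2-o(1)\Bigr)\sqrt{\frac{NK\ln K}u}.$$
Let $\alpha$ tend to $0$. $\square$

*Proof of Theorem 3.3.* For $R_{\rm sh}$ let $b=\ln M$, so that $\ln S(\lambda)\le\lambda b$. For $R_{\rm urn}$ let $b=m\ln(eM/K)$. In an urn system, lists of ballots with the same tally are equivalent. So (2) with $n=\lambda m$ and $\kappa=1/e$ gives $\ln S(\lambda)\le\lambda b+K$.

In both cases take $\lambda=\min\{\lceil K/b\rceil,\lfloor N/2\rfloor\}$. Then $\ln S(\lambda)\le b+2K$, so $S(\lambda)^{-1/d}\ge e^{-4}e^{-b/d}$. Moreover $\lambda\ge\min\{(1+K/b)/2,\,N/3\}$. Theorem 3.5 now gives regret at least $c\,\Phi(b)$. $\square$

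## 4. CONCLUSIONS

We have determined the optimal regret of a one-round election as a function of the numbers of agents, candidates and ballots, with no restriction on the strategies or on the counting rule. Adding up scores is always optimal up to a constant factor. In the range of Theorem 3.2, slate voting is optimal including the constant. A ballot with $M\ge K$ values is worth about $\log_2(M/K)$ bits, and the missing $\log_2K$ bits are recovered only when ballots are signed and randomness is shared.

The leading constant of $R(N,K,M)$ remains open when $M$ is proportional to $K$ and when $M$ is exponential in $K$. Our analysis of urn systems does not cover $M<K$ or $m>K$. It would also be of interest to find explicit slates, with an efficient sampling procedure, that attain the bound of Theorem 2.4.
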